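\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\mr}{\mathbb{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[An elementary proof of the generalized Beckner inequality]{An elementary proof of the $L^q$ Beckner inequality, $q\ge 2$, with uniformly log-concave weighted Gaussian measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the generalized Beckner inequality of Lam, Lu and Russanov, with the same constant, for uniformly log-concave weighted Gaussian measures on convex domains and all exponents $1\le p<q$ with $q\ge2$. The proof uses no semigroup, no $\Gamma$-calculus and no boundary condition. Its main step is an identity which, for $1<p<2$, expresses $\|f\|_2^2-\|f\|_p^2$ as a positive superposition of the entropies of $f^p+s$, $s>0$. We also show that the two conditions left implicit in the original statement, namely $q\ge2$ and the convexity of the domain, cannot be omitted.
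\end{abstract}

\maketitle

\section{Introduction}

Let $\Sigma\subset\mr^n$ be a nonempty open convex set, and let $w\in C^2(\Sigma)$ be a positive weight such that
\[
-\nabla^2\log w\ge K_w\,\mathbb I\quad\text{on }\Sigma,\qquad K_w>-1. \tag{$\star$}\label{star}
\]
Examples with $K_w=0$ are the monomial weights on an orthant and the Dunkl weights on a Weyl chamber, both with nonnegative exponents. The associated weighted Gaussian measure is
\[
d\mu_w=\frac{w(x)e^{-|x|^2/2}\,dx}{\int_\Sigma w(x)e^{-|x|^2/2}\,dx}.
\]
We write $\|\cdot\|_r$ for the norm of $L^r(\mu_w)$, and
\[
\Ent(g)=\int_\Sigma g\log g\,d\mu_w-\Bigl(\int_\Sigma g\,d\mu_w\Bigr)\log\Bigl(\int_\Sigma g\,d\mu_w\Bigr).
\]

For the standard Gaussian measure, Beckner \cite{Bec89} proved that
\[
\|f\|_2^2-\|f\|_p^2\le(2-p)\|\nabla f\|_2^2,\qquad 1\le p<2.
\]
Gwynne and Hsu \cite{GH15} treated this inequality and an $L^q$ extension by semigroup methods. Lam, Lu and Russanov obtained the weighted $L^q$ version as the main result of \cite{LLR26a}. Our goal is to prove their theorem from first principles.

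\begin{theorem}[{\cite[Theorem 1.1]{LLR26a}}]\label{T1}
Let $\Sigma$ be open and convex, and let $w$ satisfy \eqref{star}. If $1\le p<q$ and $q\ge2$, then every $f\in W^{1,q}(\Sigma,\mu_w)$ satisfies
\begin{equation}\label{B}
\frac{\|f\|_q^2-\|f\|_p^2}{q-p}\le\frac1{1+K_w}\,\|\nabla f\|_q^2.
\end{equation}
\end{theorem}

The space $W^{1,q}(\Sigma,\mu_w)$ is the completion of $C_0^\infty(\overline\Sigma)$ under $\|f\|_q+\|\nabla f\|_q$. It contains the space $W_A^{1,q}(\Sigma,\mu_w)$ of \cite{LLR26a}, for which the test functions must also satisfy the Neumann condition.

The statement printed in \cite{LLR26a} mentions neither $q\ge2$ nor the convexity of $\Sigma$. The proof there needs $q\ge 2$, since it applies H\"older's inequality with exponents $q/(q-2)$ and $q/2$. Convexity is assumed there for homogeneous weights, and for all weights when the same authors restate the case $q=2$ in \cite[Theorem B]{LLR26b}. The statement becomes false if either condition is left out.

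\begin{proposition}\label{P1}
Let $w\equiv1$ on $\Sigma$, so that \eqref{star} holds with $K_w=0$. In each of the following cases, \eqref{B} fails on $W_A^{1,q}(\Sigma,\mu_w)$, even if $\frac1{1+K_w}$ is replaced by an arbitrary finite constant:
\begin{itemize}
\item[(i)] $\Sigma=\mr^n$ and $1\le p<q<2$;
\item[(ii)] $\Sigma=(-2,-1)\cup(1,2)\subset\mr$ and $1\le p<q$.
\end{itemize}
\end{proposition}

Let us review the known routes to \eqref{B}. The proof in \cite{LLR26a} follows the diffusion semigroup $P_t$ of $\mu_w$. It relies on the computation of $\Gamma_2$, on ergodicity, and above all on the strong gradient bound
\[
|\nabla P_tf|\le e^{-(1+K_w)t}P_t|\nabla f|,
\]
quoted from \cite[Theorem 3.2.4]{BGL14}. That bound has to hold on a domain whose boundary may have corners and for a drift that may be singular. For $q=2$, semigroup proofs can also be found in \cite{BGL14,Cha04}. Another possibility is to transfer the Gaussian inequality by Caffarelli's contraction theorem \cite{Caf00}.

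One can also start from the logarithmic Sobolev inequality. For $p\ge2$, a short computation of Aida and Stroock \cite{AS94} then gives \eqref{B}. The difficulty is to keep the exact constant when $p<2$. The elementary comparison of Lata\l a and Oleszkiewicz \cite{LO00} loses a factor $2/p$. Beckner's method keeps the constant, but it uses hypercontractivity and a spectral decomposition \cite{ABD07,Bec89}.

The work closest to ours is that of Lei, Li, Wu and Wu \cite{LLWW26}, who keep the constant without a semigroup. They prove the stronger fact that, for bounded $f\ge0$,
\[
p\longmapsto\sup_{c>0}\frac{\|f+c\|_2^2-\|f+c\|_p^2}{2-p}
\]
is nondecreasing on $[1,2)$. Their argument analyzes the maximizing $c$, establishes a pointwise inequality by repeated differentiation, and concludes with Dini derivatives. We also add constants, but to $f^p$ instead of $f$, and we integrate over the constant instead of maximizing. The comparison then becomes an identity.

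\begin{proposition}\label{P2}
Let $1<m<2$. Define a measure on $(0,\infty)$ by $d\sigma(s)=c_ms^{m-2}\,ds$, where $c_m>0$ is chosen so that $\int_0^\infty\frac{d\sigma(s)}{1+s}=m(m-1)$. If $g$ is measurable and $0<\inf g\le\sup g<\infty$, then
\begin{equation}\label{I}
\int_\Sigma g^m\,d\mu_w-\Bigl(\int_\Sigma g\,d\mu_w\Bigr)^m=\int_0^\infty\Ent(g+s)\,d\sigma(s).
\end{equation}
\end{proposition}

With $g=f^p$ and $m=2/p$, the left side is $\|f\|_2^2-\|f\|_p^2$. Applying the logarithmic Sobolev inequality under the integral sign gives Beckner's inequality with the exact constant in one line.

This use of \eqref{I} is the simplification offered here, and the other ingredients are classical. We derive the logarithmic Sobolev inequality of Bakry and \'Emery \cite{BE85} from the Pr\'ekopa--Leindler inequality as Bobkov and Ledoux did \cite{BL00}, and we handle exponents above $2$ as in \cite{AS94}. The scalar formula \eqref{S} behind \eqref{I} is familiar from the theory of operator monotone functions \cite[Chapter V]{Bha97}. Beckner inequalities have also been deduced from modified logarithmic Sobolev inequalities, by truncation in \cite{APS22} and in a noncommutative setting in \cite[Section 4]{GJXZ26}. We have not compared the latter argument with ours, and we claim no priority for \eqref{I} itself. Every step is proved below, including the Pr\'ekopa--Leindler inequality, so only calculus and basic measure theory are assumed.

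Section 2 recalls the proof of the logarithmic Sobolev inequality. Section 3 contains the proofs of Proposition \ref{P2} and Theorem \ref{T1}. Section 4 gives the counterexamples of Proposition \ref{P1}.

\section{The logarithmic Sobolev inequality with weighted Gaussian measures}

We begin with the Pr\'ekopa--Leindler inequality and its standard proof; see \cite{Gar02}.

\begin{lemma}\label{PL}
Let $0<t<1$. Let $F,G:\mr^n\to[0,\infty)$ and $H:\mr^n\to[0,\infty]$ be Borel functions, with $F$ and $G$ integrable. If $H((1-t)x+ty)\ge F(x)^{1-t}G(y)^t$ for all $x,y$, then
\[
\int H\,dx\ge\Bigl(\int F\,dx\Bigr)^{1-t}\Bigl(\int G\,dx\Bigr)^t.
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may take $F$ and $G$ bounded, with bounded supports, and not identically zero. Let $n=1$, and normalize so that $\sup F=\sup G=1$. Fix $0<\lambda<1$ and nonempty compact sets $S\subset(1-t)\{F>\lambda\}$ and $T\subset t\{G>\lambda\}$. The set $\{H>\lambda\}$ contains $S+\min T$ and $\max S+T$, which have only one point in common. By inner regularity,
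\[
|\{H>\lambda\}|\ge(1-t)|\{F>\lambda\}|+t|\{G>\lambda\}|.
\]
Integrate over $\lambda\in(0,1)$ and use the arithmetic-geometric mean inequality. For $n>1$, the one-dimensional case shows that the integrals of $F,G,H$ in the last variable satisfy the hypothesis on $\mr^{n-1}$, and we conclude by induction.
\end{proof}

Put $\rho=1+K_w>0$ and write $d\mu_w=e^{-V}dx$ on $\Sigma$. Condition \eqref{star} says that $\nabla^2V\ge\rho\,\mathbb I$. Since $\Sigma$ is convex, for $x,y\in\Sigma$ and $0<t<1$ we have
\begin{equation}\label{V}
(1-t)V(x)+tV(y)\ge V((1-t)x+ty)+\frac\rho2\,t(1-t)|x-y|^2.
\end{equation}
Let $\mathcal C$ be the class of $f\in C^2(\Sigma)$ such that $\inf f>0$ and $f,\nabla f,\nabla^2f$ are bounded. It is stable under taking powers and adding positive constants. For $f\in\mathcal C$, differentiating $\log\|f\|_r=\frac1r\log\int_\Sigma f^r\,d\mu_w$ gives
\begin{equation}\label{D}
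\frac{d}{dr}\|f\|_r=\frac1{r^2}\,\|f\|_r^{1-r}\Ent(f^r).
\end{equation}

\begin{lemma}\label{LS}
Let $\Sigma$ be open and convex, and let $w$ satisfy \eqref{star}. For $g\in\mathcal C$,
\begin{equation}\label{LSI}
\Ent(g)\le\frac1{2\rho}\int_\Sigma\frac{|\nabla g|^2}{g}\,d\mu_w.
\end{equation}
\end{lemma}

\begin{proof}
We follow \cite{BL00}. Let $u=\log g$, choose $M>0$ with $\nabla^2u\le M\,\mathbb I$, and let $0<\varepsilon<\rho/M$. For $x,z\in\Sigma$, Taylor's formula gives
\begin{align*}
u(x)-\frac{\rho}{2\varepsilon}|x-z|^2
&\le u(z)+|\nabla u(z)|\,|x-z|-\frac{\rho-M\varepsilon}{2\varepsilon}|x-z|^2\\
&\le u(z)+\frac{\varepsilon|\nabla u(z)|^2}{2(\rho-M\varepsilon)}=:u_\varepsilon(z).
\end{align*}
Take $t=\varepsilon/(1+\varepsilon)$ and $z=(1-t)x+ty$ with $y\in\Sigma$. Then $t(1-t)|x-y|^2=|x-z|^2/\varepsilon$, so \eqref{V} yields
\[
u(x)-(1-t)V(x)-tV(y)\le u_\varepsilon(z)-V(z).
\]
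Thus Lemma \ref{PL} applies to $F=e^{(1+\varepsilon)u-V}$, $G=e^{-V}$ and $H=e^{u_\varepsilon-V}$, extended by zero outside $\Sigma$. It gives
\[
\|g\|_{1+\varepsilon}\le\int_\Sigma e^{u_\varepsilon}\,d\mu_w.
\]
The two sides agree at $\varepsilon=0$, and they are differentiable there because $u$ and $\nabla u$ are bounded. By \eqref{D}, their derivatives at $0$ are the two sides of \eqref{LSI}.
\end{proof}

\section{The generalized Beckner inequality--Proofs of Proposition \ref{P2} and Theorem \ref{T1}}

\begin{proof}[Proof of Proposition \ref{P2}]
The integral defining $c_m$ converges because $1<m<2$. The substitution $s\mapsto\tau s$ shows that
\begin{equation}\label{S}
\int_0^\infty\frac{d\sigma(s)}{\tau+s}=m(m-1)\tau^{m-2},\qquad\tau>0.
\end{equation}
Let $a=\int_\Sigma g\,d\mu_w$. For $\Phi\in C^2(0,\infty)$, Taylor's formula at $a$ gives
\[
\int_\Sigma\Phi(g)\,d\mu_w-\Phi(a)=\int_\Sigma\int_{J(x)}|g(x)-\tau|\,\Phi''(\tau)\,d\tau\,d\mu_w(x),
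\]
where $J(x)$ is the interval with endpoints $a$ and $g(x)$. For $\Phi(\tau)=(\tau+s)\log(\tau+s)$, the left side is $\Ent(g+s)$ and $\Phi''(\tau)=1/(\tau+s)$. Integrate with respect to $d\sigma(s)$. By Tonelli's theorem and \eqref{S}, the right side becomes the one for $\Phi(\tau)=\tau^m$, which proves \eqref{I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose first that $f\in\mathcal C$.

\emph{Exponents below $2$.} For $g\in\mathcal C$ and $1<m<2$, we use \eqref{I}, then \eqref{LSI} for $g+s$, and then \eqref{S}:
\begin{equation}\label{M}
\begin{split}
\int_\Sigma g^m\,d\mu_w-\Bigl(\int_\Sigma g\,d\mu_w\Bigr)^m
&\le\frac1{2\rho}\int_\Sigma\int_0^\infty\frac{|\nabla g|^2}{g+s}\,d\sigma(s)\,d\mu_w\\
&=\frac{m(m-1)}{2\rho}\int_\Sigma g^{m-2}|\nabla g|^2\,d\mu_w.
\end{split}
\end{equation}
If $1<p<2$, take $g=f^p$ and $m=2/p$. Then $g^{m-2}|\nabla g|^2=p^2|\nabla f|^2$ and $m(m-1)p^2=2(2-p)$, so
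\begin{equation}\label{low}
\|f\|_2^2-\|f\|_p^2\le\frac{2-p}\rho\|\nabla f\|_2^2\le\frac{2-p}\rho\|\nabla f\|_q^2.
\end{equation}
By continuity in $p$, this also holds for $p=1$.

\emph{Exponents above $2$.} As in \cite{AS94}, for $2\le r\le q$ we use \eqref{D}, then \eqref{LSI} for $f^r$, and then H\"older's inequality:
\[
\frac d{dr}\|f\|_r^2=\frac2{r^2}\|f\|_r^{2-r}\Ent(f^r)
\le\frac{\|f\|_r^{2-r}}\rho\int_\Sigma f^{r-2}|\nabla f|^2\,d\mu_w
\le\frac{\|\nabla f\|_r^2}\rho\le\frac{\|\nabla f\|_q^2}\rho.
\]
Integrate from $\max\{p,2\}$ to $q$, and add \eqref{low} if $p<2$. This proves \eqref{B} for $f\in\mathcal C$.

Now let $f\in C_0^\infty(\overline\Sigma)$. For $\delta>0$, the function $f_\delta=\sqrt{f^2+\delta^2}$ belongs to $\mathcal C$ and satisfies $|\nabla f_\delta|\le|\nabla f|$. Since $f_\delta\to|f|$ uniformly as $\delta\to0$, inequality \eqref{B} holds for $f$. Both of its sides are continuous in the norm $\|f\|_q+\|\nabla f\|_q$, so it extends to $W^{1,q}(\Sigma,\mu_w)$.
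\end{proof}

\section{The conditions on $q$ and $\Sigma$--Proof of Proposition \ref{P1}}

\begin{proof}[Proof of Proposition \ref{P1}]
(i) Here $\mu_w$ is the standard Gaussian measure and the Neumann condition is void. By cutoff and mollification, $W_A^{1,q}$ contains all bounded Lipschitz functions. Suppose that \eqref{B} holds with some constant $C$. If $h$ is bounded and Lipschitz with mean zero, then for each $r\ge1$,
\[
\|1+\varepsilon h\|_r^2=1+(r-1)\varepsilon^2\|h\|_2^2+O(\varepsilon^3).
\]
Taking $f=1+\varepsilon h$ and letting $\varepsilon\to0$, we obtain
\[
\Var_{\mu_w}(h)\le C\|\nabla h\|_q^2.
\]
Neither side changes when a constant is added to $h$, so the condition on the mean can be dropped. Choose $h=\min\{e^{\lambda x_1},N\}$ and let $N\to\infty$. Since $\|e^{\lambda x_1}\|_r^2=e^{r\lambda^2}$, we get
\[
e^{2\lambda^2}-e^{\lambda^2}\le C\lambda^2e^{q\lambda^2}.
\]
As $q<2$, this is false for large $\lambda$.

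(ii) Let $f=0$ on $[-2,-1]$ and $f=1$ on $[1,2]$. Then $f\in C_0^\infty(\overline\Sigma)$ and $\nabla f=0$, so $f\in W_A^{1,q}$. However, $\|f\|_q^2-\|f\|_p^2=2^{-2/q}-2^{-2/p}>0$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{T1} provides a substitute for \eqref{B} when $1\le p<q<2$. Let $\Sigma$ be open and convex, let $w$ satisfy \eqref{star}, and let $f\in\mathcal C$. By convexity of $\tau\mapsto\tau^{2/q}$,
\[
\|f\|_q^2-\|f\|_p^2\le\frac2q\,\|f\|_q^{2-q}\bigl(\|f\|_q^q-\|f\|_p^q\bigr).
\]
Applying \eqref{M} with $g=f^p$ and $m=q/p$, we conclude that
\[
\frac{\|f\|_q^2-\|f\|_p^2}{q-p}\le\frac{\|f\|_q^{2-q}}{1+K_w}\int_\Sigma f^{q-2}|\nabla f|^2\,d\mu_w.
\]
\end{remark}

\begin{thebibliography}{99}

\bibitem{APS22} R. Adamczak, B. Polaczyk and M. Strzelecki, \emph{Modified log-Sobolev inequalities, Beckner inequalities and moment estimates}, J. Funct. Anal. \textbf{282} (2022); arXiv:2007.10209.

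\bibitem{AS94} S. Aida and D. Stroock, \emph{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}, Math. Res. Lett. \textbf{1} (1994), 75--86.

\bibitem{ABD07} A. Arnold, J.-P. Bartier and J. Dolbeault, \emph{Interpolation between logarithmic Sobolev and Poincar\'e inequalities}, Commun. Math. Sci. \textbf{5} (2007), 971--979.

\bibitem{BE85} D. Bakry and M. \'Emery, \emph{Diffusions hypercontractives}, S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math. 1123, Springer, 1985, 177--206.

\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{Bec89} W. Beckner, \emph{A generalized Poincar\'e inequality for Gaussian measures}, Proc. Amer. Math. Soc. \textbf{105} (1989), 397--400.

\bibitem{Bha97} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BL00} S. G. Bobkov and M. Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. \textbf{10} (2000), 1028--1052.

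\bibitem{Caf00} L. A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. \textbf{214} (2000), 547--563.

\bibitem{Cha04} D. Chafa\"{\i}, \emph{Entropies, convexity, and functional inequalities}, J. Math. Kyoto Univ. \textbf{44} (2004), 325--363.

\bibitem{GJXZ26} L. Gao, M. Junge, Z. Xu and H. Zhang, \emph{Noncommutative $L_p$-Poincar\'e inequalities}, arXiv:2610.25277.

\bibitem{Gar02} R. J. Gardner, \emph{The Brunn--Minkowski inequality}, Bull. Amer. Math. Soc. \textbf{39} (2002), 355--405.

\bibitem{GH15} E. Gwynne and E. P. Hsu, \emph{On Beckner's inequality for Gaussian measures}, Elem. Math. \textbf{70} (2015), 33--38.

\bibitem{LLR26a} N. Lam, G. Lu and A. Russanov, \emph{Log-Sobolev and Beckner inequalities and stability of Poincar\'e inequality with weighted Gaussian measures}, arXiv:2604.16791.

\bibitem{LLR26b} N. Lam, G. Lu and A. Russanov, \emph{The stability of sharp Poincar\'e and Brascamp--Lieb inequalities with full monomial weights}, arXiv:2610.10337.

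\bibitem{LO00} R. Lata\l a and K. Oleszkiewicz, \emph{Between Sobolev and Poincar\'e}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1745, Springer, 2000, 147--168.

\bibitem{LLWW26} Q. Lei, C. Li, B. Wu and J. Wu, \emph{Monotonicity of Beckner inequalities}, arXiv:2609.21568.

\end{thebibliography}

\end{document}
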